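# Accelerated first-order methods below their accuracy parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated (sub)gradient algorithms of Ahookhosh and the universal fast gradient method of Nesterov take an accuracy parameter $\varepsilon$ as input, and their error bounds end with the term $\varepsilon/2$. For unconstrained Euclidean problems, we determine whether this floor is real when $\varepsilon$ is kept fixed. With prescribed step sizes and a Hölder exponent $0<\nu<1$, it is not: the error is $\mathcal O(k^{-\nu/(1+\nu)})$, and this order is exact, although the iterates may circle forever. For $\nu=0$ the error tends to zero on every piecewise linear objective, but stays of order $\varepsilon$ on a strictly convex function of nine variables. With Nesterov's backtracking line search, the floor is real even for smooth functions of two variables, and its exact worst-case height is $\varepsilon/3$. Any tightening of the quadratic term in the line search test removes this floor for all $\nu>0$.

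## 1 Introduction

Let $V$ be a finite-dimensional Euclidean space, and let $f:V\to\mathbb R$ be convex with bounded level sets. We assume that, for some $\nu\in[0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu\qquad\forall x,y\in V,\tag{1}$$
where $\nabla f$ stands for a subgradient if $\nu=0$. We write $x^*$ for a minimizer and $f^*=f(x^*)$. For an accuracy parameter $\varepsilon>0$, we set
$$\sigma:=\frac{\nu}{1+\nu},\qquad p:=1+2\sigma,\qquad \kappa:=\Big(\varepsilon\,\frac{1+\nu}{1-\nu}\Big)^{1-2\sigma}L_\nu^{-\frac2{1+\nu}},$$
with $\kappa:=1/L_1$ if $\nu=1$.

We study the schemes ASGA-1 to ASGA-4 of [1] with the Euclidean prox-function, no constraints, no simple term, and strong convexity parameter zero. All four then have the following form. Start from $z_0=x_0$ and $S_0=0$. Given a step size $\eta_k>0$, let $s_{k+1}>0$ solve $s_{k+1}^2=\eta_k(S_k+s_{k+1})$, and put
$$\begin{gathered}S_{k+1}=S_k+s_{k+1},\qquad \alpha_k=s_{k+1}/S_{k+1},\qquad y_k=(1-\alpha_k)x_k+\alpha_kz_k,\\ g_k=\nabla f(y_k),\qquad z_{k+1}=z_k-s_{k+1}g_k,\qquad x_{k+1}=(1-\alpha_k)x_k+\alpha_kz_{k+1}.\end{gathered}\tag{2}$$
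In particular, $x_{k+1}=y_k-\eta_kg_k$. There are two rules for the step size.

* **Prescribed steps (ASGA-1, ASGA-3).** The step satisfies $\eta_k=\kappa\alpha_k^{1-2\sigma}$.
* **Backtracking (ASGA-2, ASGA-4).** Fix $\gamma_1>1>\gamma_2>0$. The first trial step is $\eta_{k-1}/\gamma_2$, or a given number if $k=0$. It is divided by $\gamma_1$ until
$$f(x_{k+1})\le f(y_k)+\langle g_k,x_{k+1}-y_k\rangle+\tfrac12\eta_k\|g_k\|^2+\tfrac12\varepsilon\alpha_k.\tag{3}$$

Backtracking with $\gamma_1=2$ and $\gamma_2=1/2$ is the universal fast gradient method of [11].

### 1.1 Motivation & history

Nesterov [11] introduced the slack $\varepsilon\alpha_k/2$ in (3) in order to treat all levels of smoothness at once. Ahookhosh [1] gave single-subproblem and strongly convex versions, together with the rule without line search. Related schemes are due to Gasnikov & Nesterov [6] and Li & Lan [10]. The analyses in [1, 11] give
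$$f(x_k)-f^*\le\frac{R^2}{2S_k}+\frac\varepsilon2,\qquad R:=\|x_0-x^*\|,\tag{4}$$
where $S_k$ grows at least like $k^p$. The last term is the accumulated slack, as in the theory of inexact oracles of Devolder et al. [5]. For $\nu=0$ the prescribed weights $s_k$ are constant. The scheme is then close to the double averaging method of Nesterov & Shikhman [12], but without the growing regularization on which their convergence proof relies.

Later work dispenses with $\varepsilon$ by changing the algorithm; see Oikonomidis et al. [13], Rodomanov et al. [15], and Ren et al. [14]. This leaves a basic question about (2) itself: *if $\varepsilon$ is fixed and the iteration is continued, does $f(x_k)$ tend to $f^*$?*

The last proposition of [1, Section 3] asserts that it does, and that $x_k\to x^*$, whenever the objective is strictly convex. Its proof applies (4) with an accuracy that may be smaller than the one supplied to the algorithm, so it does not settle the matter. For prescribed steps and $\nu=1$, the parameter $\varepsilon$ plays no role, and even the iterates converge, as shown by Jang & Ryu [9] and Boţ et al. [4]. We know of no answer in the other cases.

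### 1.2 Contribution

Table 1 lists the answers. They depend on the smoothness and on the step size rule.

**Table 1.** The error for fixed $\varepsilon$ as $k\to\infty$.

| Steps | Objective | Error | Result |
|---|---|---|---|
| prescribed | $0<\nu<1$ | worst case of exact order $k^{-\nu/(1+\nu)}$ | Theorems 3, 9 |
| prescribed | piecewise linear | $\mathcal O(k^{-1}\ln^2k)$; $\mathcal O(k^{-1})$ if $x^*$ is unique | Theorem 5 |
| prescribed | $\nu=0$, strictly convex | may stay above $c\,\varepsilon$ | Theorem 9 |
| backtracking | any $\nu$ | best value has limit at most $\varepsilon/3$ | Theorem 11 |
| backtracking, $\gamma_1\gamma_2=1$ | $\nu=1$ | may stay above any $\delta<\varepsilon/3$ | Theorem 12 |
| tightened backtracking | $\nu>0$ | best value is $\mathcal O(k^{-\nu/(1+\nu)})$ | Proposition 13 |

In our setting, the assertion of [1] on strictly convex objectives is thus true for ASGA-1 when $\nu>0$ and false when $\nu=0$. Theorem 9 also shows that the point convergence of [4, 9] fails for every $\nu<1$.

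The main construction couples a fast cycle of period four with a slow rotation. On its own, the rotation is incompatible with convexity, but the cycle creates enough room in the convexity inequalities to sustain it. Cycles at roots of unity, realized by convex interpolation, were used for stationary methods by Goujaud et al. [7, 8], and Bolte & Pauwels [3] built nonconvergent trajectories by interpolation. The coupling of two time scales is what lets us handle step sizes that tend to zero.

Section 2 proves convergence for prescribed steps, and Section 3 constructs the worst-case objectives. Section 4 treats the line search. Section 5 states what remains open.

### 1.3 Preliminaries & notation

The letters $c,C$ denote positive constants that may change from line to line. We put $B_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and
$$D:=\max\{\|x-x^*\|: f(x)\le f(x_0)+\varepsilon/2\}.$$
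The *excess* of a step is $X_k:=B_f(x_{k+1},y_k)-\frac12\eta_k\|g_k\|^2$, so that (3) reads $X_k\le\varepsilon\alpha_k/2$.

**Proposition 1** ([11, Lemma 2]). *For all $\alpha>0$ and $x,y\in V$,*
$$B_f(x,y)\le\frac{\|x-y\|^2}{2\kappa\alpha^{1-2\sigma}}+\frac{\varepsilon\alpha}2 .$$

Hence the prescribed steps also satisfy (3). Next we record the standard potential argument, keeping the terms that are usually discarded.

**Proposition 2.** *Let $E_k:=S_k(f(x_k)-f^*)+\frac12\|z_k-x^*\|^2$. Then*
$$E_{k+1}-E_k=S_{k+1}X_k-S_kB_f(x_k,y_k)-s_{k+1}B_f(x^*,y_k).\tag{5}$$
*If (3) always holds, then $E_{k+1}\le E_k+\varepsilon s_{k+1}/2$ and $\|x_k-x^*\|\le D$ for all $k$. Moreover,*
$$\|\nabla f(y)\|<\varepsilon/(2D)\quad\Longrightarrow\quad f(y)-f^*\le D\|\nabla f(y)\|.\tag{6}$$

*Proof.* The linearization $l$ of $f$ at $y_k$ satisfies
$$S_{k+1}l(x_{k+1})=S_kl(x_k)+s_{k+1}l(x^*)+s_{k+1}\langle g_k,z_{k+1}-x^*\rangle.$$
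The last term equals $\frac12\|z_k-x^*\|^2-\frac12\|z_{k+1}-x^*\|^2-\frac12S_{k+1}\eta_k\|g_k\|^2$, which gives (5). The computation is valid with any point in place of $x^*$. Taking $x_0$ yields $f(x_k)\le f(x_0)+\varepsilon/2$, so $\|x_k-x^*\|\le D$.

Finally, $f(y)-f^*\le\|\nabla f(y)\|\,\|y-x^*\|$. If $\|y-x^*\|>D$, convexity along $[x^*,y]$ gives $f(y)-f^*\ge\frac{\varepsilon}{2D}\|y-x^*\|$. These two inequalities imply (6). ∎

## 2 Schemes with prescribed step sizes

Throughout Sections 2 and 3 we use the prescribed steps. Put $t_0:=0$ and $t_k:=1/\alpha_{k-1}$. Since $\eta_k=\alpha_k^2S_{k+1}$, we have
$$S_k=\kappa t_k^p,\qquad s_k=\kappa t_k^{2\sigma},\qquad \eta_k=\kappa t_{k+1}^{2\sigma-1}.$$
From $t_{k-1}=t_k(1-1/t_k)^{1/p}$ we obtain
$$1/p\le t_k-t_{k-1}\le1,\qquad k/2\le t_k\le k,\qquad t_k\sim k/p.\tag{7}$$

### 2.1 Weakly smooth objectives

The next result replaces $\varepsilon/2$ in (4) by terms that vanish. The idea is that large gradients dissipate $E_k$, while small gradients cannot turn a fast iterate around inside a bounded set.

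**Theorem 3.** *If $0<\nu<1$, then for all $k\ge1$,*
$$f(x_k)-f^*\le\frac{R^2}{2S_k}+\frac{285\,D}{\sqrt{1-\nu}}\,L_\nu^{\frac1{1+\nu}}\Big(\frac\varepsilon k\Big)^{\frac\nu{1+\nu}}+\frac{72\,\varepsilon}{(1-\nu)k}.$$

*Proof.* Assume $x^*=0$ and $f^*=0$. Apply Proposition 1 with $\alpha=e\alpha_k$. Since $e^{2\sigma-1}\le(1+\nu)/2$ and $e<3$, identity (5) gives
$$E_{k+1}\le E_k-\tfrac{1-\nu}4\|z_{k+1}-z_k\|^2+\tfrac32\varepsilon s_{k+1}.\tag{8}$$
Put $r_k^2:=6\varepsilon s_k/(1-\nu)$. We prove by induction that
$$E_k\le\tfrac12R^2+41kDr_k+6r_k^2.\tag{9}$$
The right-hand side increases with $k$. Fix $k$, write $r=r_k$, and let $m:=\lceil2\sqrt{kD/r}\,\rceil$.

Suppose first that $m>k/2$. Then $k\le3$ or $kr<64D$. In both cases (9) follows from $E_k\le R^2/2+\varepsilon S_k/2\le R^2/2+kr^2/12$.

Now let $m\le k/2$, and put $l:=k-m$ and $Z:=\sum_{j=l+1}^k\|z_j-z_{j-1}\|^2$. If $Z\ge mr^2$, then (8) gives $E_k\le E_l$, and the induction hypothesis applies.

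It remains to treat $Z<mr^2$. Then $z_l,\dots,z_k$ are within $mr$ of each other, and $s_i\|g_{i-1}\|\le r$ for some $i\in(l,k]$. By (7), $s_j\ge s_k/4$ for $l<j\le k$. Also,
$$\Big\|\sum_{j=l+1}^ks_jz_j\Big\|=\|S_kx_k-S_lx_l\|\le2ks_kD.$$
A convex combination of these $z_j$ therefore has norm at most $8kD/m$, whence $\|z_i\|\le8kD/m+mr$. By convexity and (3),
$$S_if(x_i)\le S_i\langle g_{i-1},x_i\rangle+\tfrac12s_i^2\|g_{i-1}\|^2+\tfrac12\varepsilon s_i\le kDr+r^2.$$
Consequently,
$$E_k\le E_i+\tfrac12\varepsilon ms_k\le kDr+\frac{64k^2D^2}{m^2}+3m^2r^2\le41kDr+6r^2,$$
where we used $4kD/r\le m^2\le8kD/r+2$. This proves (9).

Divide (9) by $S_k\ge ks_k/2$, and use $\sqrt{\varepsilon/s_k}\le\sqrt2\,L_\nu^{1/(1+\nu)}(\varepsilon/k)^\sigma$ and $82\sqrt{12}<285$. ∎

The scheme depends on $\varepsilon$ and $L_\nu$ only through $\kappa$, so a wrong value of $L_\nu$ amounts to another value of $\varepsilon$. For $0<\nu<1$, Theorem 3 thus gives convergence for every positive guess of the Hölder constant.

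### 2.2 Piecewise linear objectives

For $\nu=0$ we have $t_k=k$ and $s_k=\kappa$. Replacing $f$ by $\kappa f$, we may take $s_k=1$. The vectors $Y_k:=(k+1)y_k=kx_k+z_k$ then satisfy
$$z_{k+1}=z_k-g_k,\qquad Y_{k+1}=Y_k+z_k-2g_k.\tag{10}$$
For a finite set $A\subset V$, an *orbit on $A$* is a solution of (10) on an interval of indices, with arbitrary initial values, such that $g_k\in\arg\max_{a\in A}\langle a,Y_k\rangle$. Its *energy* is $H_k:=\langle g_k,Y_k\rangle+\frac12\|z_{k+1}\|^2$. An orbit can gain only a bounded amount of energy.

**Proposition 4.** *There are $C,c>0$, depending only on $A$, such that every orbit on $A$ satisfies $H_l-H_k\le C-c\|z_l-z_k\|$ for $k\le l$.*

*Proof.* Let $G:=\max_{a\in A}\|a\|$. Since $\langle g_k,Y_k\rangle\ge\langle g_{k+1},Y_k\rangle$, a single step gains at most
$$\tfrac12\|g_{k+1}\|^2-\langle g_{k+1},g_k\rangle\le\tfrac32G^2.\tag{11}$$

We use induction on $|A|$. Let $W:=\operatorname{span}(A-A)$. All elements of $A$ have the same component $\bar a$ in $W^\perp$. In that component, each step changes $z$ by $-\bar a$ and the energy by $-\frac12\|\bar a\|^2$, so the claim holds there. This settles $|A|=1$. The component in $W$ is an orbit on the projection of $A$, so we may assume $\operatorname{aff}A=V$.

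Call an interval *simple* if, after deleting at most one index, it splits into at most two intervals, on each of which some element of $A$ is never chosen. By induction and (11), there are $C_1,c_1>0$ such that every simple interval $[k,l]$ satisfies $H_l-H_k\le C_1-c_1\|z_l-z_k\|$.

Put $K:=2C_1/c_1$. The *piece starting at $k$* ends at the first $l$ with $\|z_l-z_k\|\ge K$, or at the end of the interval considered. We claim that there are $K_1,K_2$ such that this piece is simple unless
$$\|z_k\|\le K_1\quad\text{and}\quad|\langle g_k,Y_k\rangle|\le K_2.\tag{12}$$

The function $\max_{a,a'\in A}\langle a-a',\cdot\rangle$ is a norm. If $\|z_k\|>K_1$ with $K_1$ large, (10) therefore shows that some $\langle a-a',Y_j\rangle$ increases strictly along the piece. The element $a$ is not chosen while this quantity is negative, and $a'$ is not chosen while it is positive. So the piece is simple.

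Now let $\|z_k\|\le K_1$. Fix an integer $T$ with $T\operatorname{dist}(0,\operatorname{aff}U)>K$ for all $U\subseteq A$ such that $0\notin\operatorname{aff}U$. Take $U:=\{g_j:k\le j\le\min(l,k+T)\}$. During these steps $Y_j$ moves a bounded distance, so $\langle a,Y_k\rangle=\langle g_k,Y_k\rangle+\mathcal O(1)$ for all $a\in U$. If $0\in\operatorname{aff}U$, an affine combination gives $|\langle g_k,Y_k\rangle|\le K_2$, with $K_2$ depending only on $A$. Otherwise $U\ne A$, and the choice of $T$ forces $l\le k+T$, so the piece is simple. This proves the claim.

Between the first and the last index satisfying (12), both $H$ and $z$ change by $\mathcal O(1)$. Up to single steps, what remains is at most two intervals without such indices. Cut each of them into consecutive pieces. Every piece except the last gains at most $-\frac12c_1$ times the norm of its change in $z$, and the last one is still simple. Summing and using the triangle inequality completes the induction. ∎

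**Theorem 5.** *Let $\nu=0$, let $f$ be a maximum of finitely many affine functions, and let the oracle return the slope of an active one. Then $f(x_k)-f^*=\mathcal O(k^{-1}\ln^2k)$ for every $\varepsilon>0$. If the minimizer is unique, then $f(x_k)-f^*=\mathcal O(k^{-1})$.*

*Proof.* Let $A(u)$ be the set of slopes active at $u$, and put
$$H_k^u:=(k+1)(f(y_k)-f(u))+\tfrac12\|z_{k+1}-u\|^2,\qquad H_k^*:=H_k^{x^*}.$$
On an interval where $g_k\in A(u)$, the sequence $((k+1)(y_k-u),\,z_k-u,\,g_k)$ is an orbit on $A(u)$ with energy $H^u_k$. There the increments of $H_k^*-H_k^u$ equal $f(u)-f^*-\langle g_k,u-x^*\rangle\le0$. By Proposition 4, $H^*_k$ grows by at most a fixed constant on any such interval.

The points $y_k=x_{k+1}+\eta_kg_k$ are bounded. By compactness there is $r>0$ such that, for each $k$, all slopes active within distance $r$ of $y_k$ belong to a single set $A(u)$. By (10),
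$$\|y_{k+1}-y_k\|=\frac{\|z_{k+1}-g_k-y_k\|}{k+2}\le C\,\frac{1+\sqrt{H_k^*}}{k+2}.$$
These distances tend to zero, because $\|z_k\|=\mathcal O(\sqrt k)$ by Proposition 2.

From some index on, start a new interval whenever $y_k$ has moved by $r/2$ from the start of the current one. Each interval is of the kind just considered. With $M_k:=\max_{i\le k}H_i^*$, counting the intervals gives $M_k\le C(1+\sqrt{M_k})\ln k$. Hence $M_k=\mathcal O(\ln^2k)$.

If the minimizer is unique, it follows that $y_k\to x^*$. Then $g_k\in A(x^*)$ for large $k$, and $H_k^*$ is bounded. Both claims now follow from $f(x_{k+1})\le f(y_k)+\mathcal O(1/k)$. ∎

The theorem covers, for instance, a sum of hinge losses plus an $\ell_1$ term with bounded level sets, treated as one black box.

## 3 Worst-case objectives

Fix $0\le\nu<1$ and, for now, let $\kappa=1$. All constants in this section depend only on $\nu$. The scheme (2) can be written as $y_0=x_0$ and
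$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad g_k=(y_k-x_{k+1})/\eta_k,\qquad\beta_k:=(t_k-1)/t_{k+1}.\tag{13}$$
By (7), we have $\beta_k=1-\mathcal O(1/k)$, $\eta_{k-1}/\eta_k=1+\mathcal O(1/k)$, and $\eta_k\sim(k/p)^{2\sigma-1}$.

We prescribe the points $x_k$, define $y_k$ and $g_k$ by (13), and assign the values $f_k:=\Psi(y_k)$ using a reference function $\Psi$. We call such data a *block*. The vector $g_k$ need not equal $\nabla\Psi(y_k)$. Convex interpolation is governed by the numbers
$$\Delta_{ij}:=f_j-f_i-\langle g_i,y_j-y_i\rangle.$$
They add under direct sums of blocks. They are multiplied by $M^2$ if the block is *scaled by $M$*, that is, if $x_k$ and $\Psi$ are replaced by $Mx_k$ and $M^2\Psi(\cdot/M)$. Below, $m:=\min(i,j)$, and asymptotic statements about pairs are uniform as $m\to\infty$.

We need the following extension theorem of Azagra et al.

**Proposition 6** ([2]). *Let $\nu>0$, and let a family of triples $(y_i,f_i,g_i)$ satisfy $\Delta_{ij}\ge c\|g_i-g_j\|^{1+1/\nu}$ for all $i,j$. Then there is a differentiable convex $F:V\to\mathbb R$ with $F(y_i)=f_i$ and $\nabla F(y_i)=g_i$ that satisfies (1) with a constant depending only on $c$ and $\nu$.*

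### 3.1 A fast cycle and a slow rotation

**Proposition 7.** *There is a block in $\mathbb R^2$ with $\Psi\ge0$, $\|x_k\|+\|y_k\|=\mathcal O(k^{\sigma-1})$, $\|g_k\|=\mathcal O(k^{-\sigma})$, and $f_k\asymp1/k$, such that:*

*(i) $\Delta_{ij}\ge-o(1/m)$ for all pairs;*

*(ii) for large $m$, $\Delta_{ij}\ge c/m$ if $1\le|i-j|\le3$, and also if $\nu>0$ and $i\ge2j$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and take $x_k:=(k+1)^{\sigma-1}\mathrm i^k$. With $b:=2p^{2\sigma-1}$, (13) gives
$$y_k=(2+\mathrm i+o(1))\,k^{\sigma-1}\mathrm i^k,\qquad g_k=(b+o(1))\,k^{-\sigma}\mathrm i^k.$$
Let $\Psi(w):=\frac{b}{2^\nu(1+\nu)}\|w\|_\infty^{1+\nu}$. Since $(1-\sigma)\nu=\sigma$, we have $g_k=\nabla\Psi(y_k)+o(k^{-\sigma})$, and $kf_k$ has a positive limit. Thus $\Delta_{ij}=B_\Psi(y_j,y_i)+o(1/m)$, which proves (i).

If $1\le|i-j|\le3$, then
$$m\Delta_{ij}=b\big(2-\operatorname{Re}((2+\mathrm i)\mathrm i^{\,j-i})\big)+o(1)\ge b-o(1).$$
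If $\nu>0$ and $i\ge2j$, then $\|y_i\|_\infty\le\frac34\|y_j\|_\infty$ for large $m$. Strict convexity and homogeneity of $t^{1+\nu}$ give $B_\Psi(y_j,y_i)\ge c\|y_j\|_\infty^{1+\nu}\ge c/m$. ∎

The second block carries the error. It can violate convexity only between indices at distance at most three.

**Proposition 8.** *There are $\omega>0$ and a bounded block in $\mathbb R^6$, with $\Psi\ge0$ and $\{x_k\}$ not convergent, such that the following holds with $\lambda_k:=\omega(k+2)^{-\sigma}$ for large $k$ and $m$:*

*(i) $\Delta_{ij}\ge-C/m$ for all pairs;*

*(ii) $\Delta_{ij}\ge c\lambda_i\big(\|y_i-y_j\|^2+m^{\sigma-1}\big)$ if $|i-j|\ge4$;*

*(iii) $\|g_k\|=\mathcal O(\lambda_k)$, $\langle g_k,y_k\rangle\sim2\lambda_k$, and $c\lambda_k/\ln^2k\le f_k=o(\lambda_k)$;*

*(iv) $\|y_k-x_k\|^2+\|y_{k+1}-y_k\|^2=\mathcal O(k^{\sigma-1})$.*

*Proof.* Let $\tau:=2^{1/3}$. On $\mathbb C^3=\mathbb R^6$ put $Q:=\operatorname{diag}(1,\tau^2,\tau^4)$, $\|x\|_Q^2:=\langle Qx,x\rangle$, and $q(x):=\frac12\|x\|_Q^2$. Define
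$$\theta_k:=\sqrt{\eta_k\lambda_k},\quad\phi_k:=\sum_{i<k}\theta_i,\quad q_k:=1+\frac1{\ln(k+2)},\quad x_k:=\sqrt{\frac{2q_k}3}\,\big(\tau^{-l}e^{\mathrm i\tau^l\phi_k}\big)_{l=0,1,2}.$$
Then $q(x_k)=q_k$ and $\theta_k^2\sim\omega p^{1-2\sigma}k^{\sigma-1}$. As $\theta_k\to0$ and $\sum\theta_k=\infty$, the sequence $\{x_k\}$ does not converge. Since $0\le\sigma<1/2$,
$$k\theta_k^2\ge\omega/2\ \text{ for large }k,\qquad k\theta_k^4\ln^2k\to0.\tag{14}$$
Let $\Psi:=\Phi\circ q$, where $\Phi$ is continuous, vanishes on $(-\infty,1]$, and has $\Phi'(t)=\omega e^{-\sigma/(t-1)}$ for $t>1$. The function $\Phi$ is convex, $\Phi'(q_k)=\lambda_k$, and $\nabla\Psi(x_k)=\lambda_kQx_k$.

*Step 1: the gradients.* Let $\delta_k:=\sqrt{q_{k+1}/q_k}-1=o(1/k)$. Then $\sqrt{q_{k-1}/q_k}=1-\delta_k+\mathcal O(k^{-2})$ and $\theta_{k-1}=\theta_k(1+\mathcal O(1/k))$. In coordinate $l$ this gives
$$x_{k\pm1}^{(l)}/x_k^{(l)}=e^{\pm\mathrm i\tau^l\theta_k}\pm\delta_k+\mathcal O(\theta_k/k).$$
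By (13),
$$\frac{y_k^{(l)}}{x_k^{(l)}}=2-e^{-\mathrm i\tau^l\theta_k}+\delta_k+\mathcal O\Big(\frac{\theta_k}k\Big),\qquad \frac{\eta_kg_k^{(l)}}{x_k^{(l)}}=\tau^{2l}\theta_k^2+\mathcal O\Big(\theta_k^4+\frac{\theta_k}k\Big).\tag{15}$$
The implied constants do not depend on $\omega$ once $k$ is large. Hence, by (14),
$$\|g_k-\nabla\Psi(x_k)\|\le\lambda_k\theta_k\big(C/\omega+o(1)\big).$$
Also $\ell_k:=\|y_k-x_k\|_Q\sim v\theta_k$, where $v^2=\frac23(1+\tau^2+\tau^4)$. We fix $\omega$ so large that, for large $k$,
$$\|g_k-\nabla\Psi(x_k)\|\le\tfrac14\lambda_k\ell_k.\tag{16}$$

From (15) we further get $q(y_k)=q_k+\mathcal O(\theta_k^2)$ and $y_k=x_{k+1}+\mathcal O(\theta_k^2)$. In particular, $\Phi'=(1+o(1))\lambda_k$ between $q_k$ and $q(y_k)$. Together with
$$\lambda_{2k}(q_k-q_{2k})\le\Phi(q_k)\le\lambda_k(q_k-1),$$
these estimates prove (iii) and (iv).

*Step 2: the convexity inequalities.* For every $y$,
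$$B_\Psi(y,x_i)=\tfrac12\lambda_i\|y-x_i\|_Q^2+B_\Phi(q(y),q_i).$$
The last term is nonnegative, and it is $o(\lambda_i\ell_i^2)$ for $y=y_i$. Put $d:=\|y_j-y_i\|_Q$. By (16),
$$\begin{aligned}\Delta_{ij}&=B_\Psi(y_j,x_i)-B_\Psi(y_i,x_i)-\langle g_i-\nabla\Psi(x_i),y_j-y_i\rangle\\&\ge\tfrac12\lambda_i\big(d^2-\tfrac52\ell_id-o(\ell_i^2)\big).\end{aligned}$$
Since $\lambda_i\ell_i^2\asymp1/i$, this proves (i). It also gives $\Delta_{ij}\ge\lambda_id^2/16$ when $d\ge3\ell_i$ and $i$ is large. So (ii) follows once we show that, for large $m$,
$$|i-j|\ge4\quad\Longrightarrow\quad d\ge3\max(\ell_i,\ell_j).\tag{17}$$

*Step 3: no close returns.* Suppose that (17) fails along pairs with $j\ge i+4$ and $i\to\infty$. Then
$$\|x_{j+1}-x_{i+1}\|_Q\le(3+o(1))\ell_i.\tag{18}$$
Comparing radii gives $q_{i+1}-q_{j+1}=\mathcal O(\theta_i)$, hence $j-i=\mathcal O(i\theta_i\ln^2i)=o(i)$. Therefore
$$T:=\frac{\phi_{j+1}-\phi_{i+1}}{2\pi}\sim\frac{(j-i)\theta_i}{2\pi}=\mathcal O(i\theta_i^2\ln^2i).$$
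Comparing angles gives integers $n_l=\tau^lT+\mathcal O(\theta_i)$ for $l=0,1,2$.

The algebraic integer $n_0\tau^2+n_1\tau+n_2$ equals $3\tau^2T+\mathcal O(\theta_i)$. Its images under $\tau\mapsto\tau e^{\pm2\pi\mathrm i/3}$ are $\mathcal O(\theta_i)$, because the cube roots of unity sum to zero. Its field norm is thus an integer of size $\mathcal O(i\theta_i^4\ln^2i)$. By (14) the norm eventually vanishes, and so does the algebraic integer itself.

It follows that $T=\mathcal O(\theta_i)$, so $j-i$ is bounded. But then $\|x_{j+1}-x_{i+1}\|_Q=(j-i+o(1))\ell_i$, contradicting (18). ∎

### 3.2 Assembling the objective

**Theorem 9.** *Let $0\le\nu<1$ and $\varepsilon,L_\nu>0$. There are $c,C,k_0$, depending only on $\nu$, such that each of the following occurs for some convex $f:\mathbb R^9\to\mathbb R$ that satisfies (1) and has bounded level sets, and for some $x_0$.*

*(i) If $\nu=0$: $f$ is strictly convex, it is differentiable at every $y_k$, and $f(x_k)-f^*\ge c\varepsilon$ for all $k\ge k_0$.*

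*(ii) If $\nu>0$: $f(x_k)-f^*\ge c\varepsilon k^{-\sigma}/\ln^2k$ for all $k\ge k_0$.*

*(iii) If $\nu>0$ and $N\ge k_0$ is given: $D\le C(\varepsilon/L_\nu)^{1/(1+\nu)}$ and $f(x_N)-f^*\ge c\varepsilon N^{-\sigma}$.*

*In (i) and (ii), the sequence $\{x_k\}$ does not converge.*

For the value of $D$ in (iii), Theorem 3 gives the upper bound $\mathcal O(\varepsilon N^{-\sigma})$. Its order in $N$ is therefore exact.

*Proof.* *Step 1: large indices.* Take the direct sum of the slow block and the fast block, scaling the latter so much that $\Delta_{ij}\ge1/m$ for $1\le|i-j|\le3$ and large $m$.

Let $|i-j|\ge4$. If $\nu=0$ or $i<2j$, the slow block contributes at least $c/m$ and the fast block at least $-o(1/m)$. Otherwise the fast block contributes at least $c/m$, and the slow contribution is nonnegative. Hence $\Delta_{ij}\ge c/m$ for all $i\ne j$ with $m$ large.

Now fix a horizon $N\le\infty$, keep the indices $k\le N$, and put $\lambda_\infty:=\lim\lambda_k$. Add an index $*$, regarded as larger than all others, with $y_*=0$, $g_*=0$, and $f_*=-\lambda_N$. For large $k\le N$,
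$$\Delta_{*k}=f_k+\lambda_N\ge c/k+\lambda_N,\qquad\Delta_{k*}=(2+o(1))\lambda_k-\lambda_N\ge\lambda_k/2.$$
Propositions 7 and 8 also give, for large $k$,
$$f_k+\langle g_k,x_k-y_k\rangle\ge c\lambda_k/\ln^2k.\tag{19}$$
Choose $k_0\ge2$, independent of $N$, so that all these estimates hold from $k_0$ on, and let $N\ge k_0$.

*Step 2: the first $k_0$ indices.* Generate a third block in $\mathbb R$ from $x_0=0$ and $g_k=\max(k_0-k,0)$. By (13), its points $y_k$ are nonincreasing, and strictly decreasing up to $k_0$. Since $z_k$ is eventually constant, they converge, at rate $\mathcal O(1/S_k)$.

As reference function take a convex $C^1$ function that vanishes on $(-\infty,y_{k_0}]$ and whose derivative interpolates the pairs $(y_k,g_k)$, $k\le k_0$, piecewise linearly. Put $y_*=y_{k_0}$ in this block.

This block contributes $0$ to $\Delta_{ij}$ if $m\ge k_0$, and at least a positive constant if $i\ne j$ and $m<k_0$. The contributions of the other blocks are bounded uniformly in $i,j,N$. After scaling the third block by a large constant, we have data in $\mathbb R^9$ that satisfy (19) for $k\ge k_0$ and
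$$\Delta_{ij}\ge\frac c{m+1},\qquad\|g_i-g_j\|\le\frac C{(m+1)^\sigma}\qquad\forall i\ne j.\tag{20}$$

*Step 3: interpolation.* If $\nu>0$, then (20) and $1/\sigma=1+1/\nu$ allow us to apply Proposition 6. We obtain an interpolant $F$ whose Hölder constant is independent of $N$.

If $\nu=0$, take $N=\infty$, so that $\lambda_N=\omega$. Here we also have $\Delta_{ij}\ge c\|y_i-y_j\|^2$. Indeed, $\Delta_{ij}\ge c$ if $m<k_0$ or one index is $*$. For the other pairs, the fast and third blocks contribute $\mathcal O(m^{-2})$ to $\|y_i-y_j\|^2$, and the slow block is covered by Proposition 8(ii) and (iv).

Let $h(x):=\delta\sqrt{1+\|x\|^2}$ with $\delta>0$ small. Subtracting the values and gradients of $h$ from the data leaves at least half of each $\Delta_{ij}$. Let $F$ be $h$ plus the supremum of the resulting affine functions. Then $F$ is Lipschitz, strictly convex, and interpolates the data. By (20), the supremum is affine near each $y_k$.

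In both cases, put $f:=F+\operatorname{dist}(\cdot,\mathbb B)^{1+\nu}$, where $\mathbb B$ is a ball, independent of $N$, containing all $x_k$, $y_k$, and $y_*$ in its interior. This function satisfies (1) with some constant $L'$, and its level sets are bounded uniformly in $N$. Its minimum is $-\lambda_N$, and the scheme started at $x_0$ generates the prescribed points. By (19),
$$f(x_k)-f^*\ge\lambda_N+c\lambda_k/\ln^2k\qquad(k_0\le k\le N).$$

*Step 4: scaling.* For general $\kappa$, the scheme applied to $\kappa^{-1}M^2f(\cdot/M)$ generates the points $Mx_k$. This function satisfies (1) with the constant $L_\nu$ if $M^{1-\nu}=\kappa L_\nu/L'$. Then $M$ is a constant multiple of $(\varepsilon/L_\nu)^{1/(1+\nu)}$, and $\kappa^{-1}M^2$ is a constant multiple of $\varepsilon$. The choice $N=\infty$ gives (i) and (ii), and finite $N$ gives (iii). ∎

## 4 Schemes with a backtracking line search

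We now allow $0\le\nu\le1$. For $0<\vartheta\le1$, consider the test
$$B_f(x_{k+1},y_k)\le\tfrac12\vartheta\eta_k\|g_k\|^2+\tfrac12\varepsilon\alpha_k.\tag{21}$$
It implies (3), and it equals (3) for $\vartheta=1$. The following growth estimate is essentially that of [1, 11].

**Proposition 10.** *Backtracking with (21) terminates at every iteration, and $S_k\ge\min(\eta_0,\vartheta\kappa/\gamma_1)\,(k/p)^p$.*

*Proof.* Put $J_k:=\eta_k\alpha_k^{2\sigma-1}=\eta_k^{p/2}S_{k+1}^{1/2-\sigma}=\alpha_k^pS_{k+1}$. By Proposition 1, a trial step with $J_k\le\vartheta\kappa$ is accepted, so the search terminates.

Since $\alpha_k$ increases with $\eta_k$, a step accepted after a rejection has $J_k\ge\vartheta\kappa/\gamma_1$. If $k\ge1$ and the first trial is accepted, then $J_k\ge J_{k-1}$. The claim follows from $J_0=\eta_0$ and
$$S_{k+1}^{1/p}-S_k^{1/p}\ge\alpha_kS_{k+1}^{1/p}/p=J_k^{1/p}/p.\qquad∎$$

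### 4.1 The exact height of the floor

**Theorem 11.** *For either step size rule, $\liminf_{k\to\infty}\min\{f(x_k),f(y_k)\}\le f^*+\varepsilon/3$.*

*Proof.* Assume $x^*=0$ and $f^*=0$, and suppose that $f(x_k),f(y_k)\ge\delta>0$ for all large $k$. By (6), $\|g_k\|$ is eventually bounded away from zero.

We have $S_k\to\infty$ and $E_k\le(R^2+\varepsilon S_k)/2$, so $\|z_k\|=\mathcal O(\sqrt{S_k})$. Hence $s_{k+1}=\mathcal O(\sqrt{S_{k+1}})$ and $s_{k+1}/S_k\to0$. Summing (5) gives $\sum_{i<k}S_iB_f(x_i,y_i)=\mathcal O(S_k)$, and therefore
$$\sum_{i<k}s_{i+1}B_f(x_i,y_i)=o(S_k).$$

From (2),
$$\frac{\langle x_{i+1},z_{i+1}\rangle-\langle x_i,z_i\rangle}{s_{i+1}}=\frac{\|z_{i+1}\|^2}{S_{i+1}}-\frac{\langle x_i,z_{i+1}\rangle}{S_{i+1}}-\langle g_i,x_i\rangle.$$
The first term on the right is $2E_{i+1}/S_{i+1}-2f(x_{i+1})\le\varepsilon-2\delta+o(1)$. The second is $o(1)$. In the third, $\langle g_i,x_i\rangle\ge f(x_i)-B_f(x_i,y_i)$. Multiplying by $s_{i+1}$ and summing gives
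$$\langle x_k,z_k\rangle\le(\varepsilon-3\delta+o(1))S_k.$$
The left-hand side is $\mathcal O(\sqrt{S_k})$, so $\delta\le\varepsilon/3$. ∎

The constant $1/3$ cannot be lowered, even for Nesterov's parameters and smooth objectives.

**Theorem 12.** *Let $\gamma_1\gamma_2=1$ and $\delta<\varepsilon/3$, and fix any initial trial step. There are a convex $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and a unique minimizer, and a point $x_0$, such that backtracking with (3) gives $\min\{f(x_k),f(y_k)\}\ge f^*+\delta$ for all large $k$.*

*Proof.* Write $\gamma=\gamma_1$. Replacing $f$ by $a^{-1}M^2f(\cdot/M)$ multiplies the step sizes by $a$ and $\varepsilon$ by $M^2/a$. It therefore suffices to take the initial trial step $\gamma$ and any $\varepsilon>3/4$, and to obtain an error arbitrarily close to $1/4$. Let
$$f(u,v):=\psi_\rho(u)+\tfrac12\lambda v^2,\qquad1/\gamma<\lambda<1,$$
where $\psi_\rho(u)=u^2/(2\rho)$ for $|u|\le\rho$ and $\psi_\rho(u)=|u|-\rho/2$ otherwise. We first compute the run with $\eta_k\equiv1$. We then show that the line search always rejects $\gamma$ and accepts $1$.

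*Step 1: the first coordinate.* With unit steps, $s_k=t_k$ and $S_k=t_k^2$, where $t_0=0$ and
$$t_{k+1}=t_k+\tfrac12+a_k,\qquad a_k:=\sqrt{t_k^2+1/4}-t_k\sim1/(8t_k).$$
The sequence $a_k$ decreases, so $t_k$ is concave and $a_k$ is convex. Thus $e_k:=\frac12\sum_{j\ge0}(-1)^ja_{k+j}$ is nonnegative and nonincreasing. As $e_k+e_{k+1}=a_k/2$, we get $t_ke_k\to1/32$.

The numbers $\zeta_k:=t_k/2+1/8+e_k$ satisfy
$$\zeta_k+\zeta_{k+1}=t_{k+1},\qquad \zeta_{k+1}-\zeta_k=\tfrac14+2e_{k+1}>0.$$
Start at $x_0=\zeta_0$ and use the gradients $g_k=(-1)^k$. Then $z_k=(-1)^k\zeta_k$ and $t_k^2x_k=(-1)^k\xi_k$, where $\xi_0=0$ and $\xi_k+\xi_{k-1}=t_k\zeta_k$. Since $t_k\zeta_k$ increases strictly, $\xi_k>0$ for $k\ge1$.

Put $\xi_k':=\xi_k-t_k^2/4-3t_k/16$. Using $t_{k-1}^2=t_k^2-t_k$, we find
$$\xi_k'+\xi_{k-1}'=t_ke_k+\tfrac3{16}(t_k-t_{k-1}).$$
The right-hand side converges, so $\xi'_k-\xi'_{k-2}\to0$ and $\xi_k'=o(k)$. Therefore
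$$(-1)^kx_k=\frac14+\frac{3+o(1)}{16\,t_k}.$$
Choose $0<\rho<\min(1/8,\inf_k|x_k|)$. Then $\psi_\rho'=(-1)^k$ on the segment between $x_k$ and $z_k$, so these are indeed the iterates.

*Step 2: the line search for large $k$.* The excess is a sum over the two coordinates. For the unit step, the first coordinate contributes
$$2|x_{k+1}|-\tfrac12=(\tfrac38+o(1))\alpha_k,$$
which is eventually below $\varepsilon\alpha_k/2$.

For the trial step $\gamma$ we have $\alpha_k\sim\sqrt\gamma/t_k$, and the query point has modulus $\frac14+\frac12\sqrt\gamma+o(1)$. The trial iterate lies on the opposite side of zero, with modulus $\gamma-\frac12\sqrt\gamma-\frac14+o(1)>\rho$. The excess of the first coordinate tends to
$$2\gamma-\sqrt\gamma-\tfrac12-\tfrac12\gamma=\tfrac12(3\sqrt\gamma+1)(\sqrt\gamma-1)>0.$$

For a step $\eta$, the second coordinate contributes $\frac12\eta\lambda^2v^2(\eta\lambda-1)$, where $v$ is that coordinate of the query point. This is nonpositive for $\eta=1$ and nonnegative for $\eta=\gamma$. Hence there is $k_1$, independent of $\lambda$ and of the starting value $v_0$, such that $\gamma$ is rejected and $1$ is accepted for all $k\ge k_1$.

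*Step 3: the line search for $k<k_1$.* Each of the finitely many relevant values $v$ has the form $v_0P(\lambda)$, where $P$ is a polynomial with $P(0)=1$. Choose $\lambda$ outside their roots, and then choose $v_0$ large. The second coordinate then forces the required decisions.

Finally, $\liminf_k\min\{f(x_k),f(y_k)\}\ge1/4-\rho/2$, and $\rho$ is arbitrarily small. ∎

### 4.2 Removing the floor

The example uses up the whole quadratic term in (3). Withholding any fraction of that term restores convergence of the best value. The guarantee (4) is retained, and the lower bound on $S_k$ in Proposition 10 changes by at most the factor $\vartheta$.

**Proposition 13.** *If $\nu>0$ and backtracking uses (21) with $\vartheta<1$, then $\min_{i<k}f(y_i)-f^*=\mathcal O(k^{-\nu/(1+\nu)})$.*

*Proof.* By (5) and (21), $(1-\vartheta)\sum_{i<k}s_{i+1}^2\|g_i\|^2\le R^2+\varepsilon S_k$. Since $\sum_{i<k}s_{i+1}^2\ge S_k^2/k$, Proposition 10 gives
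$$\min_{i<k}\|g_i\|^2\le\frac{k(R^2+\varepsilon S_k)}{(1-\vartheta)S_k^2}=\mathcal O(k^{-2\sigma}).$$
Now apply (6). ∎

## 5 Final remarks

The two step size rules share the bound (4), yet they behave differently once it has been exhausted. With prescribed steps, the error vanishes on weakly smooth and on piecewise linear objectives, but not on all nonsmooth ones. The line search can sustain an oscillation of height arbitrarily close to $\varepsilon/3$ on a smooth objective.

Our positive results are proved only for unconstrained Euclidean problems without a simple term. The counterexamples use exactly chosen starting points and say nothing about typical runs. We do not know the smallest dimension in which Theorem 9(i) holds, or whether Theorem 12 extends to all pairs $\gamma_1,\gamma_2$, including the pair $(4,0.9)$ used in the experiments of [1].
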